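# Sharp oracle properties for simultaneous variable selection and smoothing in high-dimensional function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

FLAME fits a sparse function-on-scalar model by penalizing the coefficients in a space $\mathbb K$ of smooth functions, which is smaller than the space $\mathbb H$ of the data. It is known to be asymptotically normal along directions in $\mathbb K$. It is also known to be equivalent to the oracle estimator when the active coefficients are fixed in number and have extra smoothness. We give explicit conditions which, for Gaussian errors, are necessary and sufficient for normality along all directions in $\mathbb H$ and for the strong oracle property. The number of active predictors may grow, and no smoothness or irrepresentable condition is assumed. We also prove an oracle property in the $\mathbb K$ norm. With iterated weights, FLAME has the strong oracle property at the smallest possible order of signal. Finally, for polynomial spectra we find the best $\mathbb K$ norm accuracy available to any estimator within a given distance of the oracle, and show that FLAME attains it.

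## 1 Introduction

Longitudinal genetic studies record a curve for each of $N$ subjects, together with $I\gg N$ scalar predictors of which only $I_0$ matter. The analyst wants to find those predictors, to estimate their effects by smooth curves, and to carry out inference as though the right model had been known. Smoothing moves an estimate away from least squares, so the last two aims compete. This paper determines when both can be met.

Several methods address parts of the problem. Barber et al. (2017) introduced the function-on-scalar lasso, FSL, which converges at the optimal rate but is biased. Fan and Reimherr (2017) showed that an adaptive version, AFSL, has the *strong oracle property*: it selects the true model and lies within $o_P(N^{-1/2})$ of least squares on that model. Neither penalty smooths. Parodi and Reimherr (2018), hereafter PR, proposed FLAME, which selects and smooths with one penalty. Their main theorem gives normality only for projections onto elements of $\mathbb K$. Their strong oracle theorem needs fixed $I_0$, extra smoothness and a much smaller tuning parameter. Mirshani and Reimherr (2021) use two penalties in their method AFSSEN, and prove equivalence to a ridge oracle under sub-Gaussian errors. These three oracle theories give sufficient conditions only. Each assumes an irrepresentable condition, and each has a nonempty tuning range only if the squared minimum signal dominates $I_0^2\log^2(I)/N$. In related models, Wang et al. (2022) obtain minimax prediction rates, and Fathi et al. (2025) prove a $\mathbb K$ norm oracle property for a sieve version of FLAME with scalar responses.

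We make four contributions. First, for the estimator studied by PR we find the exact order of its distance from the oracle, and we characterize both the strong oracle property and normality in all directions. Second, we identify a linear oracle to which FLAME is equivalent in the $\mathbb K$ norm. Third, we show that iterating the weights lowers the required squared signal to the optimal order $\log(I)/N$. Fourth, we prove a trade-off between closeness to the oracle and $\mathbb K$ norm accuracy which binds every estimator, and which FLAME attains.

Section 2 sets out the model. Section 3 gives the estimating equations and the iterated weights. Section 4 states the results, and the supplemental material proves them.

## 2 Background and Methodology

Let $\mathbb H$ be an infinite dimensional real separable Hilbert space with norm $\|\cdot\|$. Fix a compact operator $K=\sum_j\theta_jv_j\otimes v_j$, where $\{v_j\}$ is an orthonormal basis, scaled so that $1=\theta_1\ge\theta_2\ge\dots>0$. Put
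$$\|h\|_{\mathbb K}^2=\sum_j\theta_j^{-1}\langle h,v_j\rangle^2,\qquad \langle g,h\rangle_*=\langle Kg,h\rangle,\qquad \mathbb K=\{h:\|h\|_{\mathbb K}<\infty\}.$$
Then $\|h\|_*=\|Kh\|_{\mathbb K}\le\|h\|\le\|h\|_{\mathbb K}$ and $|\langle g,h\rangle|\le\|g\|_*\|h\|_{\mathbb K}$. The same symbols serve on product spaces, and $|\cdot|$ is the Euclidean norm or a cardinality. For a vector of functions $x$, we write $x_{[j]}$ for the real vector with entries $\langle x_i,v_j\rangle$.

**Assumption 1** *The responses are $Y_n=\sum_{i=1}^IX_{n,i}\beta_i^\star+\varepsilon_n$, $n\le N$, where $I\ge2$ and $\beta_i^\star\in\mathbb H$. The design $\mathbf X$ is deterministic, with $N^{-1}\sum_nX_{n,i}^2=1$. The support $\mathcal S$ of $\beta^\star$ has size $I_0\ge1$. The errors are independent and satisfy $\mathrm E\,e^{\langle h,\varepsilon_n\rangle}\le e^{\langle Ch,h\rangle/2}$ for all $h$, where $C\ne0$ is positive and trace class.*

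The *Gaussian case* is $\varepsilon_n\sim\mathcal N(0,C)$, which is the model of PR. The operators $K$ and $C$ are fixed, while $I$, $I_0$, $\mathbf X$ and $\beta^\star$ may vary with $N$. The symbols $\lesssim$ and $\asymp$ hide factors depending only on fixed quantities. We write $U\asymp_Pu$ when $U/u$ and $u/U$ are both $O_P(1)$.

The FLAME estimate $\hat\beta$ minimizes, over $\mathbb K^I$,
$$L(\beta)=\frac1{2N}\|Y-\mathbf X\beta\|^2+\sum_{i=1}^It_i\|\beta_i\|_{\mathbb K},\qquad t_i=\lambda\tilde w_i\in(0,\infty].\tag{1}$$
We call the $t_i$ *levels*; an infinite level forces $\beta_i=0$. Let $\mathbf X_1$ hold the columns in $\mathcal S$, and let $\Sigma=N^{-1}\mathbf X_1^\top\mathbf X_1$. The oracle $\hat\beta_O$ is the least squares fit on $\mathcal S$. Vectors supported on $\mathcal S$ are identified with elements of $\mathbb H^{I_0}$.

The roughness of the errors enters through $c_j=\langle Cv_j,v_j\rangle$ and
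$$T(\mu)=\sum_j\frac{c_j\mu^2}{(\theta_j+\mu)^2},\qquad V(\mu)=\sum_j\frac{c_j}{\theta_j+\mu}.$$
We have $T(\mu)\le\mu V(\mu)\le\operatorname{tr}C$, and $\mu V(\mu)\downarrow0$ as $\mu\downarrow0$.

**Example 1 (Polynomial spectra)** *Let $\theta_j\asymp j^{-a}$ and $Cv_j=c_jv_j$ with $c_j\asymp j^{-1-a\gamma}$, where $a>0$ and $0<\gamma<1$. For $\mu\le1$,*
$$\sum_{\theta_j\le\mu}c_j\asymp T(\mu)\asymp\mu V(\mu)\asymp\mu^\gamma.$$
*The second order periodic Sobolev kernel, with stationary errors as rough as Brownian motion, has $a=4$ and $\gamma=1/4$.*

## 3 Implementation and computational details

Put $r=N^{-1}\mathbf X^\top(Y-\mathbf X\beta)$. Then $\beta$ minimizes (1) exactly when, for every $i$,
$$\|r_i\|_*\le t_i,\qquad\text{and}\qquad Kr_i=t_i\beta_i/\|\beta_i\|_{\mathbb K}\ \text{ if }\beta_i\ne0.\tag{2}$$
For $f\in\mathbb H^{I_0}$, let $F(t,f)$ minimize $\frac12\langle f-\beta,\Sigma(f-\beta)\rangle+\sum_{i\in\mathcal S}t_i\|\beta_i\|_{\mathbb K}$. FLAME restricted to $\mathcal S$ is then $F(t,\hat\beta_O)$. This map is characterized by (2) with $r=\Sigma(f-\beta)$.

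For a positive diagonal matrix $D$, define the ridge smoother $R_D$ by
$$(R_Df)_{[j]}=(\theta_j\Sigma+D)^{-1}\theta_j\Sigma f_{[j]}.$$
By (2), whenever $\beta\in\mathbb K^{I_0}$ has no zero coordinate and $t_i=D_{ii}\|\beta_i\|_{\mathbb K}$ for all $i$,
$$\beta=F(t,f)\iff\beta=R_Df.\tag{3}$$

We study two choices of weights. The *pilot weights* are $\tilde w_i=1/\|\tilde\beta_i\|$ for a preliminary estimate $\tilde\beta$, as in the theory of PR. The *iterated weights* use a level $\lambda_0$ and the design constant $\nu$ of Assumption 3 below. Start from $J_0=\emptyset$, and let $k^*=\lceil\log_3(2N)\rceil$.

1. For $k=0,\dots,k^*-1$, minimize (1) with $t_i=\lambda_0/\sqrt N$ on $J_k$ and $t_i=\lambda_0$ elsewhere. Let $J_{k+1}$ be the set where the minimizer has $\|\beta_i\|_*>2\nu\lambda_0$.
2. Compute $\hat\beta$ with $t_i=\lambda$ on $J_{k^*}$ and $t_i=\infty$ elsewhere.

Each stage is an ordinary FLAME fit, so the coordinate descent of PR applies. The scheme adapts the multi-stage relaxation of Zhang (2013).

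## 4 Theoretical Properties

Write $b_N=\min_{i\in\mathcal S}\|\beta_i^\star\|_*$, which is the minimum signal used by PR. We treat the pilot weights first.

**Assumption 2**

1. ***Minimum Signal:*** $b_N^2\gg I_0^2\log(I)/N$.
2. ***Tuning Parameter:*** $\sqrt{I_0}\log(I)/N\ll\lambda\ll b_N^2/\sqrt{I_0}$.
3. ***Design Matrix:*** *the eigenvalues of $\Sigma$ lie in $[1/\nu,\nu]$ for a fixed $\nu$.*
4. ***Pilot Estimate:*** *pilot weights are used, and* $\max_{i\le I}\|\tilde\beta_i-\beta_i^\star\|^2=O_P(I_0\log(I)/N)$.

The first and third conditions are those of PR. The second is wider than theirs, which ends at $b_N/\sqrt{NI_0}$. The fourth is the property of FSL that their proofs take from Barber et al. (2017), whose analysis rests on a restricted eigenvalue condition. We need no irrepresentable condition, as is familiar for the scalar adaptive lasso (Zou, 2006).

For large $N$ and $i\in\mathcal S$, let $\mu_i>0$ be the unique root of the increasing scalar equation
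$$\|\mu(K+\mu)^{-1}\beta_i^\star\|_*=\lambda/\|\beta_i^\star\|.$$
Define
$$A_N=N\sum_{i\in\mathcal S}\|\mu_i(K+\mu_i)^{-1}\beta_i^\star\|^2,\qquad W_N=\sum_{i\in\mathcal S}T(\mu_i).$$
These measure the signal and the noise that smoothing removes. Both are deterministic and free of the design. If $b_N\asymp1$ and the norms $\|\beta_i^\star\|_{\mathbb K}$ are bounded, then simply $\mu_i\asymp\lambda$.

**Theorem 1** *Let Assumptions 1 and 2 hold.*

1. *With probability tending to one, $\hat\beta$ is unique and has support $\mathcal S$. Also $\|\hat\beta-\hat\beta_O\|_*=O_P(\sqrt{I_0}\lambda/b_N)$.*
2. *We have $\sqrt N\langle\hat\beta-\hat\beta_O,h_N\rangle=o_P(1)$ for every bounded deterministic sequence $h_N\in\mathbb H^I$ if and only if $A_N\to0$. In the Gaussian case, $A_N\to0$ is also necessary and sufficient for*
$$\frac{\sqrt N\langle\hat\beta-\beta^\star,h_N\rangle}{\sigma(h_N)}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\sigma^2(h)=\sum_{i,k\in\mathcal S}(\Sigma^{-1})_{ik}\langle Ch_i,h_k\rangle,$$
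*to hold for every such sequence with $\liminf\sigma(h_N)>0$.*
3. *We have $N\|\hat\beta-\hat\beta_O\|^2=O_P(A_N+W_N)$. In the Gaussian case,*
$$N\|\hat\beta-\hat\beta_O\|^2\asymp_PA_N+W_N,$$
*so the strong oracle property holds if and only if $A_N+W_N\to0$.*

Part 1 contains Theorem 1 of PR, because $|\langle\hat\beta-\hat\beta_O,h\rangle|\le\|\hat\beta-\hat\beta_O\|_*\|h\|_{\mathbb K}$. Part 2 says exactly when their restriction to $h\in\mathbb K^I$ can be lifted. To compare Part 3 with their Theorem 2, consider their smoothness condition, with fixed $\delta\ge0$ and $B$:
$$\sum_j\theta_j^{-1-\delta}\langle\beta_i^\star,v_j\rangle^2\le B\qquad(i\in\mathcal S).\tag{4}$$

**Corollary 1** *Under Assumptions 1 and 2 and (4), the strong oracle property holds if*
$$I_0\,T(\lambda/b_N^2)\to0\qquad\text{and}\qquad\lambda\ll\begin{cases}b_N^2(NI_0)^{-1/(1+\delta)},&\delta\le1,\\ b_N^{1+1/\delta}(NI_0)^{-1/2},&\delta\ge1.\end{cases}$$
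*In the Gaussian case with $b_N\asymp1$, the first condition is necessary. The second is then necessary for every $\beta^\star$ if $\delta\ge1$, and for some $\beta^\star$ if $\delta<1$ and $\inf_j\theta_{j+1}/\theta_j>0$.*

For fixed $I_0$ the first condition is automatic. In that case PR require $\log(I)/N\ll\lambda\ll b_NN^{-(2+\delta)/(2+2\delta)}$. This forces $b_NN^{\delta/(2+2\delta)}\to\infty$, and the ratio of our upper limit to theirs is a positive power of that quantity. For $b_N\asymp1$ and $\delta=1$, the limit on $\lambda$ rises from $N^{-3/4}$ to $N^{-1/2}$, and the limit on $\log I$ from $N^{1/4}$ to $N^{1/2}$.

For growing $I_0$, Parts 2 and 3 separate. In Example 1 take $\gamma=1/4$, $\delta=1$, $b_N\asymp1$, $\log I\asymp\log N$, $I_0\asymp N^{2/5}$ and $\lambda=N^{-3/4}$. Then $A_N\to0$ while $W_N\to\infty$.

PR asked for a theory in the $\mathbb K$ norm, where least squares cannot serve as the oracle. Put $t_i^\star=\lambda/\|\beta_i^\star\|$, let $\beta^\circ=F(t^\star,\beta^\star)$ be the noiseless fit, and define
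$$\hat\beta_R=R_{D^\circ}\hat\beta_O,\qquad D^\circ=\operatorname{diag}(\mu_i^\circ),\qquad\mu_i^\circ=t_i^\star/\|\beta_i^\circ\|_{\mathbb K}.$$
This oracle is linear in $Y$ and has mean $\beta^\circ$. Comparison with a ridge estimator was used by Bach (2008) for a fixed number of kernels.

**Theorem 2** *Let Assumptions 1 and 2 hold, with $b_N\asymp1$, $\max_i\|\beta_i^\star\|_{\mathbb K}=O(1)$ and $A_N+W_N=O(N\lambda)$. Then*
$$N\|\hat\beta-\hat\beta_R\|_{\mathbb K}^2=O_P\left(\frac{I_0\log I+V(\lambda)\log(2I_0)}{N\lambda}\,(A_N+W_N)\right).$$

For instance, let $I_0$ be fixed, $b_N\asymp1$, $\delta=1$ and $\log I\ll\sqrt N$. If $\sqrt N\lambda\to0$ slowly enough, then for every $C$ both $\|\hat\beta-\hat\beta_O\|$ and $\|\hat\beta-\hat\beta_R\|_{\mathbb K}$ are $o_P(N^{-1/2})$.

A $\mathbb K$ norm property was stated earlier for AFSSEN. In the arXiv version, however, conditions (7) and (8) and Assumption 4 together require $I_0^3\log(I)d^2\ll\lambda_K\ll1/(I_0d^2)$, where $d=\max_{\mathcal S}\|\beta_i^\star\|_{\mathbb K}/\min_{\mathcal S}\|\beta_i^\star\|\ge1$. They therefore cannot all hold.

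We now turn to the iterated weights. Let $0<\alpha<1$.

**Assumption 3**

1. ***Minimum Signal:*** $b_N\ge5\nu\lambda_0$.
2. ***Tuning Parameters:*** $\lambda_0^2\ge16\nu^2\operatorname{tr}(C)\log(2I/\alpha)/N$ *and* $0<\lambda\le b_N/(2\nu\sqrt{I_0})$.
3. ***Design Matrix:*** *for every $U\supseteq\mathcal S$ with $|U\setminus\mathcal S|\le m:=\lceil3\nu^2I_0\rceil$, the eigenvalues of $N^{-1}\mathbf X_U^\top\mathbf X_U$ lie in $[1/\nu,\nu]$.*

The last condition is of the sparse Riesz type (Zhang and Huang, 2008). It neither implies nor follows from the irrepresentable condition.

**Theorem 3** *Let Assumptions 1 and 3 hold and use the iterated weights. On an event $\Omega$ of probability at least $1-\alpha$, every stage has a unique minimizer and $\hat\beta$ has support $\mathcal S$. For every $\tau\in(0,\infty]$,*
$$\mathrm E\big[N\|\hat\beta-\hat\beta_O\|^2\mathbf 1_\Omega\big]\lesssim\frac{NI_0\lambda^2}{\tau}+\sum_{i\in\mathcal S}\sum_{\theta_j\le\tau}\frac{\lambda^2\,(N\langle\beta_i^\star,v_j\rangle^2+c_j)}{(\lambda+b_N\theta_j)^2}.\tag{5}$$

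The right side vanishes as $\lambda\downarrow0$, and $\lambda$ now has no lower limit. Take $\alpha=1/I$ with $I\to\infty$. For small enough $\lambda$, the strong oracle property then holds once $b_N^2$ exceeds a constant times $\log(I)/N$, whatever the smoothness of $\beta^\star$. This replaces the order $I_0^2\log^2(I)/N$ in the earlier theories. AFSL and AFSSEN measure the signal in $\|\cdot\|$, which is comparable to $\|\cdot\|_*$ when $\|\beta_i^\star\|_{\mathbb K}\lesssim\|\beta_i^\star\|$.

The order $\log(I)/N$ is optimal when $I\ge2I_0$. Moving one coefficient, proportional to the leading eigenfunction of $C$, among $I-I_0+1$ positions gives Gaussian laws with pairwise divergences $O(Nb_N^2)$, and Fano's inequality applies.

A very small $\lambda$ does little smoothing. Our last result shows how much accuracy in $\mathbb K$ must be given up to stay near the oracle.

**Theorem 4** *Consider the Gaussian case of Assumption 1 and Example 1, with Assumption 3.3 and $\log I\ll N$. Fix $0<\delta\le1$ and $0<b<\sqrt B$. Let $\mathcal B$ be the set of $\beta^\star$ with support $\mathcal S$ that satisfy (4) and $b_N\ge b$. For $\eta=\eta_N>0$ put*
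$$\psi_N(\eta)=N^{-\delta/(1+\delta-\gamma)}+\frac1N\Big(\frac{I_0}{\eta^2}\Big)^{(1-\gamma)/\gamma}.$$

1. *Use the iterated weights with $\log(I)/N\ll\lambda_0^2\ll1$ and*
$$\lambda=\mu\sqrt{1+\mu^{\gamma-1}/N},\qquad\mu=\min\{N^{-1/(1+\delta-\gamma)},(\eta^2/I_0)^{1/\gamma}\}.$$
*Uniformly over $\mathcal B$, the support is recovered with probability tending to one, and*
$$N\|\hat\beta-\hat\beta_O\|^2=O_P(\eta^2),\qquad I_0^{-1}\|\hat\beta-\beta^\star\|_{\mathbb K}^2=O_P(\psi_N(\eta)).$$
2. *There is $c>0$ such that any estimator $\check\beta$ with $\inf_{\mathcal B}P(N\|\check\beta-\hat\beta_O\|^2\le\eta^2)\ge3/4$, even one that knows $\mathcal S$, satisfies*
$$\sup_{\mathcal B}P\big(I_0^{-1}\|\check\beta-\beta^\star\|_{\mathbb K}^2\ge c\,\psi_N(\eta)\big)\ge1/8.$$
*With only the first term of $\psi_N$, this holds for all estimators.*

The first term of $\psi_N$ is thus the minimax rate. Comparing the two terms, some estimator attains that rate and has the strong oracle property uniformly over $\mathcal B$ if and only if
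$$I_0\ll N^{\gamma/(1+\delta-\gamma)},$$
and FLAME then does so. For the Sobolev kernel of Example 1 with $\delta=1$, the limit is $N^{1/7}$. Berger and Holzmann (2025) obtain rates analogous to the first term for derivatives of one mean function. Asking a single estimator to be both rate optimal and efficient is the plug-in property of Bickel and Ritov (2003). The second term is its cost when there are many curves.

Some questions remain. The tuning in Theorem 4 uses $\delta$, $\gamma$ and $I_0$, and we do not analyze cross-validation. That theorem also leaves open the case $\delta>1$ and discretely observed curves.

# Supplemental Material

## A Subgradient Equations

**Lemma 1** *Minimizers of (1) exist, are characterized by (2), and all have the same $r$. If $(r_i,\beta_i)$ and $(r_i',\beta_i')$ satisfy (2) at the same finite level $t_i$, then $\langle r_i-r_i',\beta_i-\beta_i'\rangle\ge0$. If also $\beta_i,\beta_i'\neq0$, then with $u_i=\beta_i/\|\beta_i\|_{\mathbb K}$ and $u_i'=\beta_i'/\|\beta_i'\|_{\mathbb K}$,*
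$$\langle r_i-r_i',\beta_i-\beta_i'\rangle=\tfrac12t_i(\|\beta_i\|_{\mathbb K}+\|\beta_i'\|_{\mathbb K})\|u_i-u_i'\|_{\mathbb K}^2.$$

**Proof** In the coordinates with finite level, $L$ is convex, continuous and coercive for the $\mathbb K$ norm. Since $\langle g,h\rangle=\langle Kg,h\rangle_{\mathbb K}$, the loss has gradient $-Kr$. So (2) says that $Kr_i$ is a subgradient of $t_i\|\cdot\|_{\mathbb K}$ at $\beta_i$, as in PR. The loss is strictly convex in $\mathbf X\beta$, so $r$ is unique. The inequality is monotonicity of the subdifferential. The identity follows from $Kr_i=t_iu_i$ and $Kr_i'=t_iu_i'$. ∎

From now on the eigenvalues of $\Sigma$ lie in $[1/\nu,\nu]$. Then (2) gives
$$\|f-F(t,f)\|_*\le\nu|t|.\tag{6}$$
Let $F_0$ denote $F$ with $\Sigma$ replaced by the identity. Part (c) of the next lemma uses an argument of Tseng and Yun (2009).

**Lemma 2**

*(a) $\|F(t,f)-F(t,f')\|\le\nu\|f-f'\|$.*

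*(b) Let $\beta=F(t,f)$, $\beta'=F(t',f)$, $r'=\Sigma(f-\beta')$ and $\Lambda^2=\sum_i(t_i/t_i'-1)^2\|r_i'\|^2$. Then $\|\beta-\beta'\|\le\nu\Lambda$. If no coordinate vanishes, then $\sum_it_i\|\beta_i'\|_{\mathbb K}\|u_i-u_i'\|_{\mathbb K}^2\le2\nu\Lambda^2$.*

*(c) With constants depending only on $\nu$, for all $\theta>0$, positive diagonal $D$ and $x\in\mathbb R^{I_0}$,*
$$\|f-F(t,f)\|\asymp\|f-F_0(t,f)\|,\qquad|(\theta\Sigma+D)^{-1}Dx|\asymp|(\theta+D)^{-1}Dx|.$$

**Proof** (a) If $d$ is the difference of the fits, Lemma 1 gives $\langle d,\Sigma d\rangle\le\langle d,\Sigma(f-f')\rangle$. Apply Cauchy–Schwarz in the $\Sigma$ inner product.

(b) Let $d=\beta-\beta'$, $r=\Sigma(f-\beta)$ and $r_i''=(t_i/t_i')r_i'$. Then $(r'',\beta')$ satisfies (2) at levels $t$. As $r'-r=\Sigma d$,
$$\langle d,\Sigma d\rangle+\langle r-r'',d\rangle=\langle r'-r'',d\rangle\le\Lambda\|d\|.$$
Both claims follow on applying Lemma 1 to the second term.

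(c) In either comparison, call the two vectors $\Delta$ and $\Delta_0$. Then $\langle\Sigma\Delta-\Delta_0,\Delta_0-\Delta\rangle\ge0$. This is Lemma 1 in the first case, and follows from $\theta(\Sigma\Delta-\Delta_0)=D(\Delta_0-\Delta)$ in the second. Hence
$$\nu^{-1}\|\Delta\|^2+\|\Delta_0\|^2\le(1+\nu)\|\Delta\|\|\Delta_0\|,$$
which bounds each norm by a multiple of the other. ∎

## B Proofs

Say that $Z$ has *proxy* $\Gamma$ if $\mathrm Ee^{\langle h,Z\rangle}\le e^{\langle\Gamma h,h\rangle/2}$ for all $h$. The following facts are standard; the first proof follows Hsu et al. (2012).

**Lemma 3** *(a) If $Z$ has a proxy of trace at most $s$, then $\mathrm E\|Z\|^2\le s$ and $\mathrm Ee^{\|Z\|^2/(4s)}\le\sqrt2$.*

*(b) If $Z$ is Gaussian with any mean and $\mathrm E\|Z\|^2>0$, then $P(\|Z\|^2\le x\,\mathrm E\|Z\|^2)\le2\sqrt x$ for $x>0$.*

**Proof** (a) The covariance is at most $\Gamma$. In finite dimensions, let $G$ be an independent standard normal vector and $u=1/(4s)$. Then
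$$\mathrm Ee^{u\|Z\|^2}=\mathrm Ee^{\sqrt{2u}\langle G,Z\rangle}\le\det(\mathrm{Id}-2u\Gamma)^{-1/2}\le(1-2us)^{-1/2}.$$
Monotone convergence gives the general case.

(b) Take independent coordinates with means $m_k$ and variances $s_k$. The $k$th contributes to $\mathrm Ee^{-u\|Z\|^2}$ the factor
$$(1+2us_k)^{-1/2}e^{-um_k^2/(1+2us_k)}\le(1+2u(s_k+m_k^2))^{-1/2}.$$
The product is at most $(1+2u\mathrm E\|Z\|^2)^{-1/2}$. Use Markov's inequality with $1/u=x\,\mathrm E\|Z\|^2$. ∎

Throughout, $f=\hat\beta_O$, $\xi=f-\beta^\star$ and $z=N^{-1}\mathbf X^\top(Y-\mathbf X\hat\beta_O)$. Then $z_i=0$ on $\mathcal S$, each $z_i$ has proxy $C/N$, and each $\xi_i$ has proxy $\nu C/N$. The vector $g=\sqrt N\Sigma^{1/2}\xi$ has proxy $\mathrm{Id}\otimes C$. Therefore, for bounded deterministic $p_j\in\mathbb R^{I_0}$,
$$\sum_j(p_j^\top g_{[j]})v_j\quad\text{has a proxy of trace}\quad\sum_jc_j|p_j|^2.\tag{7}$$

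### Proof of Theorem 1.1

Let $\hat t_i=\lambda\tilde w_i$ and $\phi^2=I_0\log(I)/(Nb_N^2)$. Assumption 2 gives $I_0\phi^2\to0$ and
$$\max_{i\in\mathcal S}|\hat t_i/t_i^\star-1|=O_P(\phi),\qquad|t^\star|\le\sqrt{I_0}\lambda/b_N=o(b_N).\tag{8}$$
Let $\beta=F(\hat t_{\mathcal S},f)$ and $\Delta=f-\beta$. By (6), $\|\Delta\|_*=O_P(\sqrt{I_0}\lambda/b_N)$. By Lemma 3, $\max_i\|\xi_i\|=o_P(b_N)$. So, with probability tending to one, no coordinate of $\beta$ in $\mathcal S$ vanishes.

For $k\notin\mathcal S$ we have $r_k=z_k+N^{-1}\mathbf X_k^\top\mathbf X_1\Delta$, where $\mathbf X_k$ is the $k$th column. Since the columns are standardized,
$$\|r_k\|_*\le\|z_k\|+\langle\Delta,\Sigma\Delta\rangle_*^{1/2}\le\|z_k\|+\sqrt\nu\,|\hat t_{\mathcal S}|.$$
Lemma 3 gives $\max_k\|z_k\|^2=O_P(\log(I)/N)$. With Assumption 2.4 this yields
$$\max_{k\notin\mathcal S}\frac{\|r_k\|_*}{\hat t_k}=O_P\Big(\frac{\sqrt{I_0}\log I}{N\lambda}+\sqrt{I_0}\,\phi\Big)=o_P(1).$$
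Thus, with probability tending to one, $\beta$ satisfies (2) with strict inequality off $\mathcal S$. By Lemma 1 every minimizer is then supported on $\mathcal S$, and so equals $\beta$. ∎

### Proof of Theorem 1.2

Let $\beta^\dagger=F_0(t^\star,\beta^\star)$, and put
$$\Delta^\dagger=\beta^\star-\beta^\dagger,\quad\Delta^\circ=\beta^\star-\beta^\circ,\quad r^\circ=\Sigma\Delta^\circ,\quad a_i^\dagger=\|\beta_i^\dagger\|_{\mathbb K},\quad a_i^\circ=\|\beta_i^\circ\|_{\mathbb K}.$$
By (6) and (8), all coordinates of $\beta^\dagger$ and $\beta^\circ$ have $*$-norm at least $b_N/2$ for large $N$. By (2), $\|\Delta_i^\dagger\|_*=t_i^\star$, so (3) identifies $\mu_i=t_i^\star/a_i^\dagger$ and $\Delta_i^\dagger=\mu_i(K+\mu_i)^{-1}\beta_i^\star$. With Lemma 2(c), we obtain
$$A_N=N\|\Delta^\dagger\|^2\asymp N\|\Delta^\circ\|^2,\qquad\mu_i,\mu_i^\circ\le\bar\mu:=2\lambda/b_N^2\to0,\qquad a_i^\dagger\le\|\beta_i^\star\|_{\mathbb K}.\tag{9}$$

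Write $\zeta=R_{D^\circ}\xi$ and $\chi=\xi-\zeta$. Then $\hat\beta_R=\beta^\circ+\zeta$ and $f-\hat\beta_R=\Delta^\circ+\chi$. The matrices $Q_j=\Sigma^{1/2}(\Sigma+D^\circ/\theta_j)^{-1}\Sigma^{1/2}$ satisfy $0\le Q_j\le\mathrm{Id}$, and
$$\sqrt N\zeta_{[j]}=\Sigma^{-1/2}Q_jg_{[j]},\qquad\sqrt N\chi_{[j]}=\Sigma^{-1/2}(\mathrm{Id}-Q_j)g_{[j]}.$$
Also $\theta_j^{-1}\Sigma^{-1/2}Q_j^2\Sigma^{-1/2}\le(\theta_j\Sigma+D^\circ)^{-1}\le\nu(\theta_j+D^\circ)^{-1}$. With $\ell=\log(2I_0)$, (7) and Lemma 3(a) therefore give
$$\max_{i\in\mathcal S}\Big\{\|\zeta_i\|^2+\|(\Sigma\chi)_i\|^2+\frac{\|\zeta_i\|_{\mathbb K}^2}{V(\mu_i^\circ)}\Big\}=O_P(\ell/N).\tag{10}$$
Next, $\chi_{[j]}=(\theta_j\Sigma+D^\circ)^{-1}D^\circ\xi_{[j]}$. The covariance of $\xi_{[j]}$ is at most $c_j\Sigma^{-1}/N$, with equality in the Gaussian case. Applying Lemma 2(c) to the coordinate vectors gives
$$N\,\mathrm E\|\chi\|^2\lesssim W_N^\circ:=\sum_{i\in\mathcal S}T(\mu_i^\circ),\quad\text{with $\asymp$ in the Gaussian case.}\tag{11}$$

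The main step is the following linearization.

**Lemma 4** *Under Assumptions 1 and 2, $W_N^\circ=W_N+o(A_N)$ and $N\|\hat\beta-\hat\beta_R\|^2=o_P(A_N+W_N/I_0)$.*

**Proof** We work on the event $\hat\beta=F(\hat t_{\mathcal S},f)$, and split the values of $N$ into two subsequences.

*Case 1: $\max(\|\Delta^\circ\|,\|\Delta^\dagger\|)>b_N/2$.* Here $A_N\gtrsim Nb_N^2\gg I_0$. Both $W_N$ and $W_N^\circ$ are at most $I_0\operatorname{tr}C$, which proves the first claim. By Lemma 2(a,b), (8) and $\|\zeta\|\le\nu\|\xi\|$,
$$\|\hat\beta-\hat\beta_R\|\le\|\hat\beta-F(\hat t_{\mathcal S},\beta^\star)\|+\|F(\hat t_{\mathcal S},\beta^\star)-\beta^\circ\|+\|\zeta\|\lesssim\|\xi\|+O_P(\phi)\|\Delta^\circ\|.$$
Since $N\|\xi\|^2=O_P(I_0)$, the second claim follows.

*Case 2: both norms are at most $b_N/2$.* Now $a_i^\circ,a_i^\dagger\ge\|\beta_i^\star\|/2$, that is,
$$t_i^\star a_i^\circ\ge\lambda/2,\qquad t_i^\star a_i^\dagger\ge\lambda/2.\tag{12}$$
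By (2), $t_i^\star(a_i^\circ-a_i^\dagger)\le\langle r_i^\circ,\beta_i^\circ-\beta_i^\dagger\rangle$ and $t_i^\star(a_i^\dagger-a_i^\circ)\le\langle\Delta_i^\dagger,\beta_i^\dagger-\beta_i^\circ\rangle$. Summing and using (9),
$$\sum_it_i^\star|a_i^\circ-a_i^\dagger|\lesssim A_N/N.\tag{13}$$
By (12) and (13), $\sum_i|\log(\mu_i^\circ/\mu_i)|\lesssim A_N/(N\lambda)=o(A_N)$. Since $0\le\mu T'(\mu)\le2\operatorname{tr}C$, the first claim follows.

Put $\kappa=\ell/(N\lambda)$, so that $I_0\kappa^2\to0$ by Assumption 2.2. From (10), (12) and $V(\mu)\le\operatorname{tr}(C)/\mu$, we get $\max_i\|\zeta_i\|_{\mathbb K}^2/(a_i^\circ)^2=O_P(\kappa)$. Hence, by (3) and with probability tending to one, the ridge oracle is itself a FLAME fit:
$$\hat\beta_R=F(t',f),\qquad t_i'=\mu_i^\circ\|\beta_i^\circ+\zeta_i\|_{\mathbb K}.$$
The triangle inequality gives $|t_i'/t_i^\star-1|\le\|\zeta_i\|_{\mathbb K}/a_i^\circ$. Because $Kr_i^\circ=\mu_i^\circ\beta_i^\circ$, we also have
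$$\Big(\frac{t_i'}{t_i^\star}\Big)^2-1=\frac{2\langle r_i^\circ,\zeta_i\rangle}{t_i^\star a_i^\circ}+\frac{\|\zeta_i\|_{\mathbb K}^2}{(a_i^\circ)^2}.$$
With (8), (10) and (12), these give two bounds on $\pi_i=\hat t_i/t_i'-1$, both uniform in $i$:
$$\pi_i^2=O_P(\phi^2+\kappa),\qquad\pi_i^2=O_P\Big(\phi^2+\kappa^2+\frac{\ell\|r_i^\circ\|^2}{N\lambda^2}\Big).$$
Apply Lemma 2(b) with $r'=r^\circ+\Sigma\chi$. Use the first bound against $r^\circ$ and the second against $\Sigma\chi$. By (9)–(11),
$$N\|\hat\beta-\hat\beta_R\|^2\lesssim N\sum_i\pi_i^2\big(\|r_i^\circ\|^2+\|(\Sigma\chi)_i\|^2\big)=O_P\big((\phi^2+\kappa+\kappa^2)A_N+(\phi^2+\kappa^2)W_N^\circ\big).$$
Since $I_0(\phi^2+\kappa^2)\to0$, the second claim follows. ∎

Now let $h=h_N$ be bounded. As $D^\circ\le\nu\bar\mu\Sigma$, we have $\mathrm{Id}-Q_j\le\nu\bar\mu/(\theta_j+\nu\bar\mu)$. Minkowski's inequality and Cauchy–Schwarz give
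$$\big(N\,\mathrm E\langle\chi,h\rangle^2\big)^{1/2}\le\sum_j\sqrt{\nu c_j}\,\frac{\nu\bar\mu}{\theta_j+\nu\bar\mu}\,|h_{[j]}|\le\sqrt{\nu T(\nu\bar\mu)}\,\|h\|\to0.$$
Since $W_N/I_0\le\operatorname{tr}C$, Lemma 4 yields
$$\sqrt N\langle\hat\beta_O-\hat\beta,h\rangle=\sqrt N\langle\Delta^\circ,h\rangle+o_P(1+\sqrt{A_N}).\tag{14}$$
If $A_N\to0$, this is $o_P(1)$. In the Gaussian case $\sqrt N\langle\xi,h\rangle$ is exactly $\mathcal N(0,\sigma^2(h))$, so normality follows.

Conversely, suppose $A_N$ is bounded away from zero along a subsequence, and let $h'=\Delta^\circ/\|\Delta^\circ\|$. Let $h''$ have a leading unit eigenfunction of $C$ in one active coordinate and zeros elsewhere, with the sign chosen so that $\langle h',h''\rangle\ge0$. Then $\sigma(h'')\gtrsim1$. As $\sigma$ is a seminorm, one of $h=h'$ and $h=h'+h''$ has $\sigma(h)\asymp1$. For that choice $\langle\Delta^\circ,h\rangle\ge\|\Delta^\circ\|$, so (14) exceeds a positive constant with probability tending to one. Both the equivalence and the standard normal limit fail. ∎

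### Proof of Theorem 1.3

Let $Z=\sqrt N(\Delta^\circ+\chi)$. By Lemma 4,
$$\sqrt N(\hat\beta_O-\hat\beta)=Z+o_P\big(\sqrt{A_N+W_N}\big).$$
By (9), (11) and Lemma 4, $\mathrm E\|Z\|^2\lesssim A_N+W_N$, with $\asymp$ in the Gaussian case. Markov's inequality gives the upper bound, and Lemma 3(b) gives the lower bound. ∎

### Proof of Corollary 1

By (9), $W_N\le4I_0T(\lambda/b_N^2)$. If $\delta\le1$, then $\mu^2\theta^{1+\delta}/(\theta+\mu)^2\le\mu^{1+\delta}$, so $A_N\le NI_0B\bar\mu^{1+\delta}$. If $\delta\ge1$, split the sum over $j$ at $\theta_j=\tau:=b_N^{2/\delta}$ and use $\|\Delta_i^\dagger\|_*=t_i^\star$:
$$\|\Delta_i^\dagger\|^2\le(t_i^\star)^2/\tau+B\bar\mu^2\tau^{\delta-1}\lesssim\lambda^2b_N^{-2-2/\delta}.$$
Sufficiency now follows from Theorem 1.

If $b_N\asymp1$, then (4) and (9) give $\mu_i\asymp t_i^\star\asymp\lambda$. Thus $W_N\asymp I_0T(\lambda)$ and $A_N\ge N|t^\star|^2\asymp NI_0\lambda^2$. For $\delta<1$, choose $j>1$ with $\theta_j\asymp\lambda$ and take $\beta_i^\star=\sqrt{B/2}\,(v_1+\theta_j^{(1+\delta)/2}v_j)$ on $\mathcal S$. Then $A_N\gtrsim NI_0\lambda^{1+\delta}$. Necessity follows from Theorem 1.3. ∎

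### Proof of Theorem 2

Here $t_i^\star\asymp\lambda\to0$ and $A_N/N=O(\lambda)$, so Case 2 of Lemma 4 applies. By (9), (12) and (13), $a_i^\circ\asymp1$ and $\mu_i^\circ\asymp\lambda$. By (8) and (10),
$$\max_i\pi_i^2=O_P(\epsilon_N),\qquad\epsilon_N:=\frac{I_0\log I+\ell V(\lambda)}N\to0.$$
Apply Lemma 2(b) with $\beta=\hat\beta$ and $\beta'=\hat\beta_R$, and put $d=\hat\beta-\hat\beta_R$. The proof of Theorem 1.3 shows that $\Lambda^2=O_P(\epsilon_N(A_N+W_N)/N)$. Uniformly in $i$, $\|\zeta_i\|_{\mathbb K}=o_P(1)$. So with probability tending to one, all $a_i':=\|\beta_i'\|_{\mathbb K}$ and all $\|u_i'\|$ are of order one. Therefore
$$\|d\|^2+\sum_i\|u_i-u_i'\|_{\mathbb K}^2=O_P(\Lambda^2/\lambda)=o_P(1).$$
In particular, the $\|u_i\|$ are also bounded below. With $a_i=\|\hat\beta_i\|_{\mathbb K}$, write
$$d_i=a_i'(u_i-u_i')+(a_i-a_i')u_i.$$
Taking $\mathbb H$ norms gives $|a_i-a_i'|\lesssim\|d_i\|+\|u_i-u_i'\|_{\mathbb K}$. Taking $\mathbb K$ norms then gives the same bound for $\|d_i\|_{\mathbb K}$. Hence $\|d\|_{\mathbb K}^2=O_P(\Lambda^2/\lambda)$, which is the claim. ∎

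### Proof of Theorem 3

Let $\Omega$ be the event that $\|z_i\|\le\lambda_0/(2\nu)$ for all $i\notin\mathcal S$ and $\|\xi_i\|\le\lambda_0$ for all $i\in\mathcal S$. Lemma 3(a) and a union bound give $P(\Omega)\ge1-\alpha$. We work on $\Omega$.

Consider a stage with set $J$. Put $e_+=|J\setminus\mathcal S|$, $e_-=|\mathcal S\setminus J|$ and $e=e_++e_-$, and suppose $e\le I_0$. The usual cone argument is unavailable, because $\|\cdot\|$ does not control $\|\cdot\|_{\mathbb K}$. Instead we count false positives, as in Zhang and Huang (2008), but in the $*$ inner product.

**Step 1: restricted fits.** Let $\beta$ minimize (1) among vectors supported on $U\supseteq\mathcal S$, where $|U\setminus\mathcal S|\le m$. Let $G=\{i\in U\setminus\mathcal S:\|r_i\|_*=t_i\}$. Then $u=\beta-\hat\beta_O$ is supported on $\mathcal S\cup G$. If $\Sigma'$ is the normalized Gram matrix of these columns, then
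$$\Sigma'u+p=q,\qquad p=r\mathbf 1_G,\qquad q=z\mathbf 1_G-r\mathbf 1_{\mathcal S}.$$
By (2), $\langle p,u\rangle_*=\sum_{i\in G}\langle Kr_i,\beta_i\rangle\ge0$. It follows that
$$\langle u,\Sigma'u\rangle_*\le\langle q,u\rangle_*,\qquad\langle p,\Sigma'^{-1}p\rangle_*\le\langle p,\Sigma'^{-1}q\rangle_*.$$
By Cauchy–Schwarz, $\|u\|_*\le\nu\|q\|_*$ and $\|p\|_*\le\nu\|q\|_*$. Since $I_0\le N$,
$$\|p\|_*^2\ge\lambda_0^2(|G|-e_+),\qquad\|q\|_*^2\le\lambda_0^2\Big(\frac{|G|}{4\nu^2}+e_-+1\Big).$$
Combining these inequalities,
$$|G|\le\tfrac43\nu^2(e+1)<m,\qquad\|u\|_*^2\le\tfrac43\nu^2\lambda_0^2(e+1).\tag{15}$$

**Step 2: the unrestricted fit.** Among the sets $U\supseteq\mathcal S$ with $|U\setminus\mathcal S|\le m-1$, choose one with the smallest restricted minimum, attained at $\beta$. For $k\notin U$, (15) shows that the minimizer on $U\cup\{k\}$ has at most $m-1$ nonzero coordinates outside $\mathcal S$. It therefore cannot improve on $\beta$. So $\beta$ satisfies (2) at every $k$, and is a global minimizer.

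Suppose $m$ or more indices outside $\mathcal S$ had $\|r_i\|_*=t_i$. Apply Step 1 to $\mathcal S$ together with $m$ of them, chosen to include the support of $\beta$. This contradicts (15). By Lemma 1, all minimizers are thus supported on one set of linearly independent columns, so $\beta$ is unique.

**Step 3: contraction.** An index misclassified by the threshold has $\|u_i\|_*\ge2\nu\lambda_0$. This is immediate for $i\notin\mathcal S$. For $i\in\mathcal S$ it follows from $\|u_i\|_*\ge b_N-\lambda_0-2\nu\lambda_0$. Let $e_k$ be the value of $e$ for $J_k$, so that $e_0=I_0$. By (15) and induction,
$$e_{k+1}\le(e_k+1)/3\le I_0,\qquad e_k\le\tfrac12+3^{-k}(I_0-\tfrac12).$$
Thus $e_{k^*}<1$, which means $J_{k^*}=\mathcal S$.

**Step 4: the final fit.** Now $\hat\beta=F(t,f)$ with all $t_i=\lambda$. By (6), every coordinate of $\hat\beta$ and of $F_0(t,f)$ has $*$-norm at least $b_N-b_N/5-b_N/2>b_N/4$. So the support is $\mathcal S$, and the ridge parameters in (3) are at most $4\lambda/b_N$ for both fits.

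Let $\Delta=f-F_0(t,f)$. Since $\|\Delta_i\|_*=\lambda$,
$$\|\Delta_i\|^2\le\frac{\lambda^2}\tau+16\sum_{\theta_j\le\tau}\frac{\lambda^2\langle f_i,v_j\rangle^2}{(\lambda+b_N\theta_j)^2}.$$
Lemma 2(c) and $\mathrm E\langle f_i,v_j\rangle^2\le\langle\beta_i^\star,v_j\rangle^2+\nu c_j/N$ give (5). ∎

### Proof of Theorem 4.1

Put $\rho=\mu^{\gamma-1}/N$ and $M^2=1+\rho$. Then $\lambda=M\mu$, $\rho\asymp\psi_N(\eta)$ and $\mu^\delta\le\rho$. Also $I_0\lambda^2\le N\mu^2+\mu^{1+\gamma}\to0$. So Assumption 3 holds for large $N$, with some $\alpha\to0$, and Theorem 3 gives the support.

**Step 1: distance to the oracle.** If $\rho\le1$, take $\tau=\infty$ in (5). If $\rho>1$, take $\tau=\mu$ and note that $N\lambda^2/\mu\le2\mu^\gamma$. By (4) and Example 1, in both cases the bound is of order at most
$$I_0(N\mu^{1+\delta}+\mu^\gamma)\le2I_0\mu^\gamma\le2\eta^2.$$

**Step 2: error in $\mathbb K$.** On $\Omega$ we have $\hat\beta=R_Df$, where $D_{ii}=\hat\mu_i=\lambda/\|\hat\beta_i\|_{\mathbb K}\le4\lambda/b$. By Lemma 2(c) and (4),
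$$\|\beta^\star-R_D\beta^\star\|_{\mathbb K}^2\lesssim\sum_{i,j}\frac{\hat\mu_i^2\langle\beta_i^\star,v_j\rangle^2}{\theta_j(\theta_j+\hat\mu_i)^2}\lesssim I_0\min(1,\lambda^\delta)\lesssim I_0\rho.$$
Let $y=\Sigma\xi$, whose coordinates have covariance $C/N$. The vector $x=(R_D\xi)_{[j]}=(\Sigma+D/\theta_j)^{-1}y_{[j]}$ satisfies $|x|^2\le\nu\,y_{[j]}^\top(\Sigma+D/\theta_j)^{-1}y_{[j]}$. Hence
$$\|R_D\xi\|_{\mathbb K}^2\le\nu^2\sum_{i,j}\frac{\langle y_i,v_j\rangle^2}{\theta_j+\hat\mu_i}\le\nu^2\sum_iZ_i\max(1,\mu/\hat\mu_i),\qquad Z_i=\sum_j\frac{\langle y_i,v_j\rangle^2}{\theta_j+\mu}.$$
Let $d_i=\|\hat\beta_i-\beta_i^\star\|_{\mathbb K}<\infty$. Then $\mu/\hat\mu_i=\|\hat\beta_i\|_{\mathbb K}/M\le\sqrt B+d_i/M$, and so
$$\sum_id_i^2\lesssim I_0\rho+\sum_iZ_i+\sum_iZ_id_i/M.$$
By Young's inequality, the last sum may be replaced by $\sum_iZ_i^2/M^2$. Since $V(\mu)/N\asymp\rho$, Lemma 3(a) gives $\mathrm EZ_i\lesssim\rho$ and $\mathrm EZ_i^2\lesssim\rho^2\le M^2\rho$. Thus $\mathrm E[\mathbf 1_\Omega\sum_id_i^2]\lesssim I_0\rho$. ∎

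### Proof of Theorem 4.2

It suffices to prove the bound for each term of $\psi_N$.

**Step 1: the minimax term.** Let $k=\lceil N^{1/(a(1+\delta-\gamma))}\rceil$ and $s^2=c'k^{-1-a(1+\delta)}$. For signs $\omega_{ij}$, set
$$\beta_i^\star=bv_1+s\sum_{k<j\le2k}\omega_{ij}v_j\qquad(i\in\mathcal S).$$
For small $c'$ these parameters lie in $\mathcal B$. Changing one sign gives Kullback–Leibler divergence $2Ns^2/c_j\lesssim c'$, so for small $c'$ the total variation distance is at most $1/2$.

Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that any estimate of the $I_0k$ signs makes at least $I_0k/4$ errors in expectation, for some $\omega$. It then makes at least $I_0k/8$ errors with probability at least $1/8$. Apply this to the signs of $\langle\check\beta_i,v_j\rangle$. Each error adds at least $s^2/\theta_k$ to the squared $\mathbb K$ loss, which is therefore at least of order
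$$I_0k^{-a\delta}\asymp I_0N^{-\delta/(1+\delta-\gamma)}.$$

**Step 2: the cost of staying near the oracle.** Let $P_\tau$ project each coordinate onto the closed span of $\{v_j:\theta_j\le\tau\}$. For $\tau\le1$, Example 1 gives $N\,\mathrm E\|P_\tau\xi\|^2\ge c''I_0\tau^\gamma$ for a constant $c''>0$. Define $\tau$ by $c''I_0\tau^\gamma=256\eta^2$.

If $\tau>1$, the second term of $\psi_N$ is $O(1/N)$, and Step 1 suffices. Otherwise, Lemma 3(b) with $x=1/64$ shows that $\sqrt N\|P_\tau\xi\|\ge2\eta$ with probability at least $3/4$. Combining this with the hypothesis on $\check\beta$, we have $\sqrt N\|P_\tau(\check\beta-\beta^\star)\|\ge\eta$ with probability at least $1/2$. On that event,
$$\|\check\beta-\beta^\star\|_{\mathbb K}^2\ge\frac{\eta^2}{N\tau}\asymp\frac{I_0}N\Big(\frac{I_0}{\eta^2}\Big)^{(1-\gamma)/\gamma}.\qquad∎$$
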